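# Privacy Has an Additive Cost in Adversarial Bandit Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for convex bandits with an oblivious adversary. Its expected regret is $d^{1.5}\sqrt n+d^3/\varepsilon$ up to logarithmic factors, where $n$ is the number of rounds and $d$ the dimension. Under pure privacy the second term becomes $d^4/\varepsilon$.

## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body and $f_1,\dots,f_n$ be functions on $K$ such that

- (a) each $f_t$ is convex and takes values in $[0,1]$;
- (b) the sequence is fixed before the interaction begins;
- (c) $K$ contains the centred ball of radius $1/(2d)$ and lies in the unit ball.

By John's theorem, (c) holds after an affine change of coordinates. In round $t$ the learner plays $X_t\in K$ and sees only $f_t(X_t)$. The regret is
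$$\mathrm{Reg}_n=\sum_{t=1}^n f_t(X_t)-\inf_{x\in K}\sum_{t=1}^n f_t(x).$$
The learner is $(\varepsilon,\delta)$-*private* if $\mathbb P(A)\le e^\varepsilon\mathbb P'(A)+\delta$ for every event $A$, whenever $\mathbb P$ and $\mathbb P'$ are the laws of $(X_1,\dots,X_n)$ under loss sequences that differ in one round.

Smith and Thakurta (2013) asked whether the dependence on $\varepsilon$ in private online learning can be confined to a lower-order term. We show that it can, even for general convex losses and bandit feedback.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. Algorithm 1 is $(\varepsilon,\delta)$-private and*
$$\mathbb E[\mathrm{Reg}_n]\le \mathrm{const}\left[d^{1.5}\sqrt n\,L^4+\frac{q\,d^3}{\varepsilon}L^{13}\right].$$
*Here $q=1$ and $L=C\log\frac{2nd}{\varepsilon\delta}$ if $\delta>0$, while $q=d$ and $L=C\log\frac{2nd}{\varepsilon}$ if $\delta=0$. Both $C$ and $\mathrm{const}$ are universal.*

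The dependence on $n$ and $\varepsilon$ is optimal up to logarithms when $\delta\le\varepsilon$ (Section 5). The best previous rate we know is $\mathrm{poly}(d)\sqrt{n/\varepsilon}$, which comes from batching. At $\varepsilon=n^{-1/2}$ it is of order $n^{3/4}$, against $n^{1/2}$ here.

**Corollary 2.** *If $\varepsilon\ge q\,d^{1.5}/\sqrt n$, then $\mathbb E[\mathrm{Reg}_n]\le\mathrm{const}\,d^{1.5}\sqrt n\,L^{13}$.*

We build on an idea of Lattimore and György (2023). A learner can afford to play from a wide Gaussian if it slowly adds the Hessians of a smoothed loss to its precision matrix, and those Hessians are multiplicatively stable.

The same two facts can pay for privacy. Private running sums reuse their noise, so later gradients become correlated with it. We use Hessian stability to charge this correlation to curvature, which is controlled by the log-determinant of the precision matrix.

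**Related work.** Smith and Thakurta (2013) obtained regret $\mathrm{poly}(d)n^{3/4}/\varepsilon$ for private convex bandits, and Ene et al. (2021) gave a projection-free method with the same exponent of $n$. Agarwal and Singh (2017) proved that privacy has an additive cost for linear losses with full information, but their bandit bound scales as $\sqrt n/\varepsilon$. Asi et al. (2025) reached $\sqrt{n/\varepsilon}$ for finitely many arms by repeating each action $1/\varepsilon$ times and perturbing the average loss. The same reduction applies to noise-tolerant convex bandit algorithms.

For convex losses an additive cost is difficult even with full information (Kairouz et al., 2021; Asi et al., 2024). The recent preprint *A Few Experts Suffice* (2026) obtains $d^2\sqrt n+d^5/\varepsilon$ in time $n^{O(d)}$, without using convexity, and leaves polynomial time open. For convex losses, Theorem 1 improves both terms in polynomial time with one function value per round.

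Without privacy, the rate $d^{1.5}\sqrt n$ is due to Lattimore and György (2023) for unconstrained stochastic losses and to Bakhtiari et al. (2026) for adversarial losses. We claim no novelty for that rate. Our extension of the losses beyond $K$ modifies that of Fokkema et al. (2024). Restarting once the regret is negative is an idea used by Bubeck et al. (2017), Suggala et al. (2021) and Fokkema et al. (2024). Koloskova et al. (2023) analyse correlated noise for smooth objectives through a periodically restarted noise-free sequence, and we use a similar comparison.

| Source | Feedback | Privacy | Regret |
|---|---|---|---|
| Kairouz et al. (2021) | full | approximate | $d^{1/4}\sqrt{n/\varepsilon}$ |
| Asi et al. (2024) | full | approximate | $\sqrt n+\sqrt d\,n^{1/3}/\varepsilon^{2/3}$ |
| *A Few Experts Suffice* (2026) | full | pure | $d^2\sqrt n+d^5/\varepsilon$ |
| Smith and Thakurta (2013) | bandit | pure | $\mathrm{poly}(d)\,n^{3/4}/\varepsilon$ |
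| Batching | bandit | pure | $\mathrm{poly}(d)\sqrt{n/\varepsilon}$ |
| **Theorem 1** | bandit | approximate | $d^{1.5}\sqrt n+d^3/\varepsilon$ |
| **Theorem 1** | bandit | pure | $d^{1.5}\sqrt n+d^4/\varepsilon$ |

*Table 1: Private regret bounds for convex losses, without logarithms. The first four rows assume Lipschitz losses.*

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_A^2=x^\top Ax$. Inequalities between symmetric matrices are in the semidefinite order. We write $\tilde x=(x,1)\in\mathbb R^{d+1}$ for $x\in\mathbb R^d$, and $A^+=A+e^{-L}I$. The letter $W$ denotes a standard Gaussian in $\mathbb R^d$.

**Constants.** The only constant to be chosen is $C$. We take it large enough that $L$ exceeds every absolute constant that appears. We also require that the finitely many polynomials in $n,d,1/\varepsilon,L$ met in the proofs are at most $e^{L/100}$. The symbol $c$ denotes absolute constants that do not depend on $C$.

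## 2 Algorithm

The parameters are
$$\rho=dL^3,\qquad r=10\rho,\qquad \lambda=\frac1{\rho L},\qquad \eta=\min\left(L^2\sqrt{\frac dn},\ \frac{\varepsilon}{q\,dL^7}\right),$$
$$\alpha=2\eta d,\qquad \sigma=\frac1{\sqrt d\,L^4},\qquad N=\left\lfloor\frac{\sigma^2}{\eta^2}\right\rfloor .$$

**State.** The learner keeps a vector $\theta\in\mathbb R^d$ and a $(d+1)\times(d+1)$ matrix $P\ge\rho^2I/2$. Let $\Sigma^{-1}$ be the upper-left $d\times d$ block of $P$, so that $\Sigma\le 2I/\rho^2$. Define
$$y(\theta,P)=\arg\min_{x\in\mathbb R^d}\ \langle\theta,x\rangle+\tfrac12\|\tilde x\|_P^2 .$$

**Releases.** For $x$ in a $k$-dimensional Euclidean space, let
$$\mathcal M(x,\Delta)=x+\frac{\Delta L}{\varepsilon}\chi Z,$$
where $Z$ is a fresh standard Gaussian in that space. Symmetric matrices carry the Frobenius norm. If $\delta>0$, then $\chi=1$. If $\delta=0$, then $\chi^2$ is an independent chi-squared variable with $k+1$ degrees of freedom.

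A *running sum* with sensitivity $\Delta$ is the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Let $\mathrm{low}(j)$ be the largest power of two dividing $j$. On receiving its $j$th input, the mechanism releases $\mathcal M(x_{j-\mathrm{low}(j)+1}+\dots+x_j,\Delta)$. Its value after $t$ inputs is the sum of the releases with $j\le t<j+\mathrm{low}(j)$.

This value equals $x_1+\dots+x_t$ plus at most $h=1+\log_2n$ noise terms. Each input enters at most $h$ releases.

**Estimates.** Let $\pi(x)=\inf\{a>0:x\in aK\}$ and
$$p(x)=\max\left(1,\frac{\pi(x)}{1-\alpha}\right),\qquad v(x)=\frac{p(x)-1}{\alpha}.$$
Given a mean $\mu_t$, the learner draws a standard Gaussian $W_t$ and a fair bit $\beta_t\in\{0,1\}$. It sets $Z_t=\mu_t+\Sigma^{1/2}W_t$ and plays $X_t=Z_t/p(Z_t)\in K$. It then computes
$$\begin{aligned}
B_t&=\mathbf 1(\|W_t\|^2\le dL)\,\max\big(0,\ p(Z_t)f_t(X_t)-v(Z_t)\big),\\
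g_t&=2\eta\,(a_t+\beta_tB_tW_t),\\
c_t&=2\eta\,\big(\operatorname{tr}A_t+\beta_tB_t(\|W_t\|^2-d)\big),\\
H_t&=\eta\,\big(2A_t+B_t(W_tW_t^\top-I)\big),\\
R_t&=\Sigma^{-1/2}\,[\,I\ \ {-\mu_t}\,]\,P^{-1/2}\in\mathbb R^{d\times(d+1)}.
\end{aligned}$$
Here $a_t=\mathbb E_W[v(\mu_t+\Sigma^{1/2}W)W]$ and $A_t=\mathbb E_W[v(\mu_t+\Sigma^{1/2}W)(WW^\top-I)]$ involve only the known function $v$. The sensitivities are
$$\Delta_g=2\eta\sqrt{dL},\qquad\Delta_c=2\eta dL,\qquad\Delta_H=256\lambda\eta dL .$$

Time is divided into epochs, epochs into phases, and phases into blocks.

- Starting a *block* creates an empty running sum $\hat G$ with sensitivity $\Delta_g$.
- Starting a *phase* creates an empty running sum $\hat C$ with sensitivity $\Delta_c$ and starts a block.
- Starting an *epoch* sets $\theta=0$ and $P=\rho^2I$ and starts a phase.

**Algorithm 1**

```
 1  start an epoch
 2  for t = 1 to n
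 3    μ_t = y(θ + Σ^{-1/2} Ĝ, P)
 4    play X_t, compute g_t, c_t, H_t, R_t, and feed c_t to Ĉ
 5    if t = n: stop
 6    else if ‖(μ_t,1)‖_P > r: start an epoch
 7    else if Ĉ < ρ and the block has had fewer than N rounds: feed g_t to Ĝ
 8    else
 9      θ ← θ + Σ^{-1/2} M(sum of g_i over the block, Δ_g)
10      if Ĉ < ρ: start a block
11      else
12        Ŝ = M(sum of λ R_iᵀ H_i R_i over the phase's rounds with β_i = 0, Δ_H)
13        P ← P + P^{1/2} Ŝ P^{1/2}
14        if P ≥ ρ²I/2: start a phase, else: start an epoch
```

Four aspects of the algorithm need comment.

(a) The counter $\hat C$ measures the curvature seen since $P$ last changed. Waiting until it reaches $\rho$ keeps the number of matrix releases small.

(b) Blocks are short enough that sampling noise cannot move the mean out of the region where the Hessians are stable.

(c) The bit $\beta_t$ splits the samples. Those used in line 12 have no influence on the means during the phase.

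(d) The integrals $a_t,A_t$ may be replaced by Monte Carlo averages, after subtracting $v(\mu_t)$ from $v$. The privacy proof is unchanged. Polynomially many samples make the errors smaller than any given inverse polynomial with probability $1-1/n$. Shifting the argument of $\mathcal M$ by $x$ changes its law by at most $\varepsilon\|x\|/(\Delta L)$ in total variation. Hence the two versions can be coupled to agree with probability $1-2/n$, and the expected regret changes by at most 2. The result uses $\mathrm{poly}(n,d,1/\varepsilon,L)$ real arithmetic operations and evaluations of $\pi$.

## 3 Surrogate loss function

We first extend the losses to $\mathbb R^d$. For privacy, the part of the extension that depends on $f_t$ must be bounded. Define
$$b_t(x)=\max\big(0,\ p(x)f_t(x/p(x))-v(x)\big),\qquad F_t=2v+b_t .$$

**Lemma 3** (proof in Appendix A). *The function $F_t$ is convex and $(4/\eta)$-Lipschitz, and $v$ is convex and $(2/\eta)$-Lipschitz. Moreover, $b_t\in[0,1]$, $F_t=f_t$ on $(1-\alpha)K$, and $f_t(x/p(x))\le F_t(x)-v(x)$ for all $x$.*

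The surrogate is a Gaussian smoothing of $F_t$. Part (b) of the next lemma is the analogue of Lemma 3(f) of Lattimore and György (2023). Part (c) replaces their local quadratic lower bound by one that holds at every distance.

**Lemma 4** (proof in Appendix B). *Let $\varphi$ be convex and $\kappa$-Lipschitz with $\kappa\le1$, and let $s(z)=\mathbb E[\varphi(z+W)]$.*

*(a) The function $s$ is smooth and convex, with $\nabla s(z)=\mathbb E[\varphi(z+W)W]$ and*
$$\nabla^2s(z)=\mathbb E[\varphi(z+W)(WW^\top-I)]=\mathbb E[\nabla\varphi(z+W)W^\top].$$
*Also $\|\nabla s\|\le\kappa$, $\|\nabla^2s\|\le\kappa$ and $\operatorname{tr}\nabla^2s\le\kappa\sqrt d$.*

*(b) If $\|z-z'\|\le1/(4\sqrt L)$, then $\nabla^2s(z')^+\le2\nabla^2s(z)^+$.*

*(c) For all $z,w\in\mathbb R^d$,*
$$s(z)-\varphi(z-w)\le\langle\nabla s(z),w\rangle+2\operatorname{tr}\nabla^2s(z)-\frac{\|\nabla^2s(z)w\|}{2\sqrt L}+3e^{-L}\big(\|w\|+\sqrt d+\sqrt L\big).$$

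*(d) If $\varphi\ge0$, then $\|\nabla s(z)\|^2\le4\kappa\sqrt L\,\big(s(z)+\kappa\sqrt L\,e^{-L}\big)$.*

With the covariance $\Sigma$ of the current phase, put
$$s_t(z)=\eta\,\mathbb E_W\big[F_t(\Sigma^{1/2}(z+W))\big],\quad z_t=\Sigma^{-1/2}\mu_t,\quad\gamma_t=\nabla s_t(z_t),\quad\Gamma_t=\nabla^2s_t(z_t).$$
Lemma 4 applies with $\kappa=6/\rho$. In particular, $\operatorname{tr}\Gamma_t\le1$.

## 4 Proof of Theorem 1

**Lemma 5** (proof in Appendix C). *Algorithm 1 is $(\varepsilon,\delta)$-private.*

For the regret we make two reductions. First, we remove the indicator from $B_t$. Second, we draw all the scales $\chi$ in advance, condition on them, and assume they are at most $q\sqrt L$. A chi-squared variable with $k$ degrees of freedom exceeds $x$ with probability at most $2^{k/2}e^{-x/4}$. Each reduction therefore concerns an event of probability at most $1/n$ and costs at most 1 in expected regret.

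Every release now adds isotropic Gaussian noise. By the choice of $\eta$, its standard deviation is at most $\sigma$ for gradients, at most $1$ for the counter, and at most $\nu=1/(\rho L^5)$ for matrices.

**Filtration.** We reveal randomness in the order the algorithm draws it, except that $W_t$ is withheld until line 12 when $\beta_t=0$. This is legitimate because the losses are oblivious and the state does not depend on that $W_t$ any earlier.

By Lemma 4(a), $g_t$ and $c_t$ have conditional means $\gamma_t$ and $\operatorname{tr}\Gamma_t$. Given everything revealed before line 12, the matrix $\hat S$ has mean
$$S=\lambda\sum_{i\text{ in the phase}:\ \beta_i=0}R_i^\top\Gamma_iR_i\ \ge 0 .$$

**Phases.** Let $C_t$ be the sum of $\operatorname{tr}\Gamma_i$ over the rounds $i\le t$ of the current phase. Let $\hat C_t$ be the counter after line 4.

Index the phases of an epoch by $k$, with matrices $P_k$ and lengths $n_k$. For a phase that reaches line 13, which we call an *update*, set
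$$E_k=\hat S_k-S_k,\qquad V_k=\lambda^2\eta^2n_k+\nu^2,\qquad\omega_k(x)=\frac{x^\top P_k^{1/2}E_kP_k^{1/2}x}{x^\top P_kx}.$$
The matrix without these errors is $\bar P_k=\rho^2I+\sum_{i<k}P_i^{1/2}S_iP_i^{1/2}$. With $m=\lfloor dL^2\rfloor$,
$$\sum_{k\le m}V_k\le\lambda^2\eta^2n+m\nu^2\le\frac2{dL^4}.\tag{1}$$

**Blocks.** When discussing a block, we number its rounds $1,\dots,\tau$. Let $-\xi_j$ be the noise in the $j$th release of $\hat G$, and let $\mathcal T_j=\{j+1,\dots,j+\mathrm{low}(j)\}$. Lemma 10(a) in Appendix F gives
$$z_t=z_1-\sum_{i<t}g_i+\zeta_t,\qquad\zeta_t=\sum_{j:\,t\in\mathcal T_j}\xi_j .\tag{2}$$

Let $N'$ be the smaller of $N$ and the number of rounds remaining when the block starts. The *reference path* is
$$z_1^\circ=z_1,\qquad z_{t+1}^\circ=z_t^\circ-\gamma_t^\circ,\qquad\gamma^\circ_t=\nabla s_t(z_t^\circ),\qquad\Gamma_t^\circ=\nabla^2s_t(z_t^\circ)\qquad(t\le N'),$$
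where every $s_t$ uses this block's $\Sigma$. Since the losses are oblivious, the whole path is determined when the block starts.

**Definition 6.** Fix a $1/(24n^2)$-net $\mathcal C$ of the unit sphere in $\mathbb R^{d+1}$ with at most $(1+48n^2)^{d+1}$ points. Let $\mathcal G$ be the event that all of the following hold.

- (a) $\|W_t\|^2\le dL$ in every round, and the noise $\xi$ in line 9 always satisfies $\|\xi\|^2\le\sigma^2dL$.
- (b) In every round, $|\hat C_t-C_t|\le\rho/2$, and the rounds with $\beta_i=0$ contribute at least $C_t/4-L$ to $C_t$.
- (c) In every block, for each $t\le\tau$ and each $x$ in a fixed orthonormal eigenbasis of $\Gamma_t^\circ$,
$$|\langle x,\zeta_t\rangle|\le\sigma L,\qquad\Big|\Big\langle x,\sum_{i<t}(g_i-\gamma_i)\Big\rangle\Big|\le\sigma L .$$
Also $|\langle\xi_j,z_i^\circ-z_k^\circ\rangle|\le\sigma L\|z_i^\circ-z_k^\circ\|$ for all $j<\tau$ and $i,k\le N'+1$.
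- (d) For each update $k\le m$ of every epoch, $\|E_k\|^2\le dL^2V_k$ and $|\sum_{i\le k}\omega_i(x)|\le1/L$ for all $x\in\mathcal C$.

**Lemma 7** (proof in Appendix D). $\mathbb P(\mathcal G^c)\le e^{-L/10}$.

**Lemma 8** (proof in Appendix E). *On $\mathcal G$:*

*(a) The sum of $\operatorname{tr}\Gamma_t^+$ over any phase is at most $2\rho$.*

*(b) Always $\frac12\bar P_k\le P_k\le\frac32\bar P_k$ and $\|\bar P_k\|\le4n^2\rho^2$. Every epoch has at most $m$ phases, and line 14 never starts an epoch.*

*(c) Always $\|g_t\|\le1/3$, $\|\zeta_t\|\le1/3$, $\|\xi\|\le1/3$ and $\|\tilde\mu_t\|_P\le2r-1$.*

Fix $u\in(1-\alpha)K$, write $w_t=\Sigma^{-1/2}(\mu_t-u)$, and define the potential
$$U(\theta,P)=\min_x\ \langle\theta,x-u\rangle+\tfrac12\|\tilde x\|_P^2 .$$
Inside a block we evaluate $U$ at the exact sum $\theta+\Sigma^{-1/2}\sum_{i<t}g_i$. The corresponding minimiser is $\Sigma^{1/2}(z_t-\zeta_t)$.

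Call a term *centred* if it is a linear functional of one of $g_t-\gamma_t$, $\xi_j$, $\xi$ or $E_k$, with a coefficient determined before that variable is revealed. We work on $\mathcal G$ until the end of Step 4. There, Lemma 8 gives $\|w_t\|\le\|\tilde\mu_t\|_P+\|\tilde u\|_P\le24n\rho$.

**Step 1: A single round.** Let $\ell_t$ be the expectation of $f_t(X_t)$ over $W_t$ alone, and let $\bar v_t$ be that of $v(Z_t)$. Lemma 3 gives $\eta\ell_t\le s_t(z_t)-\eta\bar v_t$.

Let $\Delta U_t$ be the change in the potential caused by adding $g_t$. By Lemma 10(a),
$$\langle\gamma_t,w_t\rangle=\Delta U_t+\tfrac12\|g_t\|^2+\langle\gamma_t,\zeta_t\rangle-\langle g_t-\gamma_t,w_t-\zeta_t\rangle .$$
The last term is centred. Lemma 4(d), applied to $\eta v(\Sigma^{1/2}\cdot)$ with $\kappa=3/\rho$, shows that
$$\tfrac12\|g_t\|^2\le4\|\eta a_t\|^2+4\eta^2\|W_t\|^2\le\eta\bar v_t+e^{-L}+4\eta^2dL .$$
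Now apply Lemma 4(c) with $w=w_t$. The two occurrences of $\eta\bar v_t$ cancel, and the terms containing $e^{-L}$ total at most $\eta^2$. Hence
$$\eta(\ell_t-f_t(u))\le\Delta U_t+\langle\gamma_t,\zeta_t\rangle+2\operatorname{tr}\Gamma_t-\frac{\|\Gamma_tw_t\|}{2\sqrt L}+5\eta^2dL+\text{centred}.\tag{3}$$

**Step 2: The privacy noise.** The term $\langle\gamma_t,\zeta_t\rangle$ is not centred, because $\gamma_t$ depends on $\zeta_t$. Bounding it by $\|\gamma_t\|\|\zeta_t\|$ would make the cost of privacy grow with the horizon. The next lemma charges it to curvature.

**Lemma 9.** *On $\mathcal G$, the sum of $\langle\gamma_t,\zeta_t\rangle$ over a phase is at most $3\rho$ plus centred terms whose coefficients have norm at most $n$.*

*Proof.* Consider one block. We first show by induction that
$$\|z_t-z_t^\circ\|\le\frac1{4\sqrt L}\qquad\text{for all }t\le\tau.\tag{4}$$
By (2), $z_t-z_t^\circ=D_t+\zeta_t'$, where
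$$D_t=\sum_{i<t}(\gamma_i^\circ-\gamma_i),\qquad\zeta'_t=\zeta_t-\sum_{i<t}(g_i-\gamma_i).$$
Let $Q_t$ be the average of $\nabla^2s_t$ on the segment from $z_t^\circ$ to $z_t$. Then $D_{t+1}=D_t-Q_t(D_t+\zeta_t')$. Since $0\le Q_t\le I$, we have $Q_t^2\le Q_t$, and so
$$\|D_{t+1}\|^2\le\|D_t\|^2-\|D_t\|_{Q_t}^2+\|\zeta_t'\|^2_{Q_t}\le\|D_t\|^2+\|\zeta'_t\|_{Q_t}^2 .$$

Suppose (4) holds for all $i<t$. Lemma 4(b) gives $Q_i\le2(\Gamma_i^\circ)^+\le4\Gamma_i^+$. By Definition 6(c), the coordinates of $\zeta_i'$ in the eigenbasis of $\Gamma_i^\circ$ are at most $2\sigma L$ in magnitude. With Lemma 8(a),
$$\|D_t\|^2\le8\sigma^2L^2\sum_{i<t}\operatorname{tr}(\Gamma_i^\circ)^+\le16\sigma^2L^2\sum_{i<t}\operatorname{tr}\Gamma_i^+\le32\sigma^2L^2\rho=\frac{32}{L^3}.$$
Also $\|\zeta_t'\|\le2\sqrt d\,\sigma L=2/L^3$. This proves (4).

Lemma 4(b) now also gives $Q_t\le2\Gamma_t^+$. Therefore
$$\langle\gamma_t-\gamma_t^\circ,\zeta_t\rangle\le\|Q_t\|\,\|z_t-z_t^\circ\|\,\|\zeta_t\|\le\operatorname{tr}\Gamma_t^+ .$$
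These terms sum to at most $2\rho$ over the phase.

It remains to treat $\sum_{t\le\tau}\langle\gamma_t^\circ,\zeta_t\rangle$, in which $\tau$ depends on the noise. Let $\tau^\circ$ be the first $t\le N'$ with $\|(\Sigma^{1/2}z_t^\circ,1)\|_P>r+1$, or $N'$ if there is none. It is determined when the block starts. By (4) and line 6, $\tau\le\tau^\circ$. Exchanging the order of summation,
$$\sum_{t\le\tau}\langle\gamma_t^\circ,\zeta_t\rangle=\sum_{j<\tau}\Big\langle\xi_j,\sum_{t\in\mathcal T_j,\ t\le\tau^\circ}\gamma_t^\circ\Big\rangle-\sum_{j<\tau}\Big\langle\xi_j,\sum_{t\in\mathcal T_j,\ \tau<t\le\tau^\circ}\gamma_t^\circ\Big\rangle .$$

The terms of the first sum are centred, because the algorithm decides whether $j<\tau$ before drawing $\xi_j$. Their coefficients have norm at most $n$.

A term of the second sum vanishes unless $\tau\in\mathcal T_j$, which holds for at most $h$ indices. Its inner sum, when nonempty, is $z^\circ_{\tau+1}-z^\circ_{k+1}$ for some $\tau<k\le\tau^\circ$. Both $\tau$ and $k-1$ precede $\tau^\circ$, so
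$$\|z^\circ_{\tau+1}-z^\circ_{k+1}\|\le\|z_\tau^\circ-z_{k-1}^\circ\|+3\le2(r+1)+3\le3r .$$
By Definition 6(c), the second sum is at most $3rh\sigma L\le\rho$ in magnitude. It vanishes when $\tau=N'$, so only the last block of the phase contributes. ∎

**Step 3: The ends of blocks and phases.** By Lemma 10(a), the noise in line 9 changes the potential by a centred term minus $\frac12\|\xi\|^2$. We have
$$\tfrac12\|\xi\|^2\le\tfrac12\sigma^2dL\le\min(1,\ N\eta^2dL).$$
All blocks of a phase except the last have length $N$. The total loss of potential in phase $k$ is thus at most $n_k\eta^2dL+1$, up to centred terms.

At line 13, the point $y=y(\theta,P)$ satisfies $\|\tilde y\|_P\le r+1$, by line 6 and Lemma 8(c). Definition 6(d) and (1) give $\|E_k\|\le1/2$. By Lemma 10(d), the update lowers the potential by at most a centred term plus
$$\|E_k\|^2(r+1)^2\le121\rho^2dL^2V_k\le n_k\eta^2dL+d .$$

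Now sum (3) over an epoch of length $T$, using Lemma 9 and these two estimates. Each phase contributes at most $3\rho+4\rho+1+d\le8\rho$, apart from terms proportional to its length. There are at most $m$ phases, and $8\rho m\le\rho^2$. The initial potential is $\rho^2/2\ge0$. We obtain
$$\eta\sum_{t\text{ in the epoch}}(\ell_t-f_t(u))\le U_{\rm end}-\Lambda+\rho^2+7T\eta^2dL+\text{centred},\tag{5}$$
where $\Lambda=\sum_t\|\Gamma_tw_t\|/(2\sqrt L)$ and $U_{\rm end}$ is the potential after the last $g_t$ is added.

**Step 4: Bounding the regret.** Let $P$ and $\bar P$ belong to the last phase of the epoch, and let $y$ attain $U_{\rm end}$. Put $a=\|\tilde u\|_{\bar P}$ and $b=\|\tilde y\|_P$. Lemma 8 gives $b\le2r$, and $\|\tilde u\|_{P_k}\le2a$ in every phase. By Lemma 10(b), $U_{\rm end}\le2ab-b^2/2$. We claim that
$$U_{\rm end}-\Lambda\le4\rho b-b^2/2.\tag{6}$$

This is immediate if $a\le2\rho$, so suppose that $a>2\rho$. Let $\mathcal H$ be the set of rounds used in the updates of this epoch. Since $R_tP_k^{1/2}\tilde u=-w_t$ in phase $k$,
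$$\lambda\sum_{t\in\mathcal H}\|w_t\|_{\Gamma_t}^2=a^2-\rho^2\|\tilde u\|^2\ge a^2/2 .$$
For $t\in\mathcal H$ we have $\|w_t\|\le r+2a\le7a$. By Cauchy–Schwarz,
$$\Lambda\ge\sum_{t\in\mathcal H}\frac{\|w_t\|^2_{\Gamma_t}}{14a\sqrt L}\ge\frac{a\rho\sqrt L}{28}\ge2ab .$$
This proves (6).

The right side of (6) never exceeds $8\rho^2$. Every epoch but the last ends in line 6. For such an epoch $b\ge r-1\ge9\rho$, so the right side is below $-4\rho^2$, which absorbs the $\rho^2$ in (5). Summing over epochs, on $\mathcal G$,
$$\eta\sum_{t=1}^n(\ell_t-f_t(u))\le9\rho^2+7n\eta^2dL+M,$$
where $M$ is the sum of the centred terms.

On $\mathcal G$, all their coefficients have norm at most $400n\rho^2$. Define $M$ everywhere by replacing any larger coefficient with zero. Then $M$ is a sum of martingale differences, so $\mathbb E[M]=0$, and $\mathbb E[M^2]$ is bounded by a fixed polynomial in $n,d,L$. By Lemma 7,
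$$\mathbb E[M\mathbf 1_{\mathcal G}]=-\mathbb E[M\mathbf 1_{\mathcal G^c}]\le\sqrt{\mathbb E[M^2]\,\mathbb P(\mathcal G^c)}\le\eta .$$

Off $\mathcal G$ we use $\sum_t(\ell_t-f_t(u))\le n$. Finally, $\mathbb E[f_t(X_t)]=\mathbb E[\ell_t]$, and convexity gives $f_t((1-\alpha)x)\le f_t(x)+\alpha$ for all $x\in K$. Including the two initial reductions,
$$\mathbb E[\mathrm{Reg}_n]\le\frac{9\rho^2}{\eta}+7n\eta dL+2n\eta d+4 .$$
Substituting $\rho$ and $\eta$ completes the proof. ∎

## 5 Discussion

**Lower bounds.** A term of order $\sqrt n$ is needed even without privacy. To see that $1/\varepsilon$ is needed when $\delta\le\varepsilon$, take $K=[0,1]$ and $k=\min(n,\lfloor1/(6\varepsilon)\rfloor)$. Let the first $k$ losses all be $x$, or all be $1-x$, and let the rest be zero. The two laws of the actions are within total variation $k(e^\varepsilon-1+\delta)\le1/2$. The two expected regrets therefore sum to at least $k/2$.

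**Dependence on the dimension.** We do not claim that $d^3$ or $d^4$ is the right coefficient of $1/\varepsilon$. Batching a noise-tolerant algorithm with regret $d^{1.5}\sqrt n$ would give $d^{1.5}\sqrt{n/\varepsilon}$, which is informative only for $n\ge d^3/\varepsilon$. Throughout that range, our bound for $\delta>0$ is at least as good up to logarithms.

**Adaptive adversaries.** The reference path is known at the start of a block only because the losses are fixed in advance. The proof does not cover an adversary that reacts to the actions.

**High probability.** The centred terms in Lemma 9 have mean zero, but we do not bound their fluctuations at the scale of Theorem 1. The guarantee is in expectation only.

## A Proof of Lemma 3

The perspective $(x,a)\mapsto af_t(x/a)$ is jointly convex on $\{a>0,\ a\ge\pi(x)\}$. Fix $x$ and write $\psi(a)=af_t(x/a)\in[0,a]$. If $a'>a\ge p(x)$, then $(1-\alpha)a\ge\pi(x)$, and convexity gives
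$$\frac{\psi(a')-\psi(a)}{a'-a}\ge\frac{\psi(a)-\psi((1-\alpha)a)}{\alpha a}\ge-\frac1\alpha .$$
Consequently,
$$p(x)f_t(x/p(x))+v(x)=\min_{a\ge p(x)}\left[af_t(x/a)+\frac{a-1}\alpha\right].$$
The right side is a partial minimum of a convex function over a convex set, so it is convex. The function $F_t$ is the maximum of this function and the convex function $2v$. Hence $F_t$ is convex, and $F_t-v\ge pf_t(\cdot/p)\ge f_t(\cdot/p)$.

Next, $pf_t(\cdot/p)-v\le p-(p-1)/\alpha\le1$, so $b_t\in[0,1]$. On $(1-\alpha)K$ we have $p=1$ and $v=0$, so $F_t=f_t$.

Since $\pi$ is $2d$-Lipschitz and $\alpha\le1/2$, the function $v$ is Lipschitz with constant $4d/\alpha=2/\eta$. Finally, $F_t$ is convex and $F_t(x)\le1+4\|x\|/\eta$. All its subgradients therefore have norm at most $4/\eta$. ∎

## B Proof of Lemma 4

We use a local form of the gradient estimate of Hamilton (1993). Let $\psi\ge0$ have polynomial growth, let $a^2\in\{1/2,1\}$, and put $\Psi(z)=\mathbb E[\psi(z+aW)]$. If $\Psi\le b$ on the ball of radius $\sqrt{2L}$ about $z$, then
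$$\|\nabla\Psi(z)\|\le2\sqrt L\,\big(\Psi(z)+be^{-L}\big).\tag{7}$$

To prove this, assume $\Psi(z)>0$, since otherwise $\Psi$ vanishes identically. Define $k$ by $a\|\nabla\Psi(z)\|=k\sqrt{2L}\,\Psi(z)$. If $k\le1$, then (7) holds. Otherwise let $x$ have length $\sqrt{2L}$ and the direction of $\nabla\Psi(z)$. A change of measure and Jensen's inequality give
$$b\ge\Psi(z+ax)=\mathbb E\big[\psi(z+aW)e^{\langle x,W\rangle-L}\big]\ge\Psi(z)e^{2Lk-L}.$$
Thus $k\Psi(z)\le bke^{L-2Lk}\le be^{-L}$, which proves (7).

(a) The formulas are Gaussian integration by parts. The bounds follow from $\nabla s=\mathbb E[\nabla\varphi(\cdot+W)]$, the last Hessian formula and $\|\nabla\varphi\|\le\kappa$.

(b) Smooth $\varphi$ in two steps, each with covariance $I/2$. For a unit vector $x$, this shows that $\Psi=x^\top(\nabla^2s)x$ has the form required by (7), with $a^2=1/2$ and $b=1$. Hence $\log(\Psi+e^{-L})$ is $2\sqrt L$-Lipschitz. The claim follows because $e^{1/2}\le2$.

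(c) Fix $u=z-w$. By convexity, the function $\psi(x)=\varphi(u)-\varphi(x)-\langle\nabla\varphi(x),u-x\rangle$ lies in $[0,2\|u-x\|]$ almost everywhere. Write $T=\operatorname{tr}\nabla^2s$. By (a), the smoothing of $\psi$ with $a=1$ is
$$\Psi(x)=\varphi(u)-s(x)-\langle\nabla s(x),u-x\rangle+T(x).$$
Differentiating at $z$ gives $\nabla^2s(z)w=\nabla\Psi(z)-\nabla T(z)$.

Apply (7) to $\Psi$ with $b=2(\|w\|+\sqrt{2L}+\sqrt d)$, and to $T$ with $a^2=1/2$ and $b=\sqrt d$. This yields
$$\frac{\|\nabla^2s(z)w\|}{2\sqrt L}\le\Psi(z)+T(z)+3e^{-L}\big(\|w\|+\sqrt d+\sqrt L\big).$$
Substitute the formula for $\Psi(z)$ and rearrange.

(d) Apply (7) to $s$ with $b=s(z)+\kappa\sqrt{2L}$, and multiply by $\|\nabla s(z)\|\le\kappa$. ∎

## C Proof of Lemma 5

Condition on all the $W_t$ and $\beta_t$, whose law does not depend on the losses. The actions and the division into epochs, phases and blocks are then functions of the outputs of $\mathcal M$. It suffices to show that this sequence of outputs is private.

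Suppose two loss sequences differ in round $t$. Given the earlier outputs, the argument of the next call to $\mathcal M$ can differ only through $B_t\in[0,1]$. At most $2h+2$ calls involve $B_t$.

Because of the indicator in $B_t$, the change in $g_t$ is at most $\Delta_g$ and the change in $c_t$ is at most $\Delta_c$. Line 12 is reached only if every round of the phase has $\|\tilde\mu_i\|_P\le r$. In that case Lemma 10(e) gives $\|R_t\|^2\le256$. Also $\|W_tW_t^\top-I\|_F\le dL$ when $\|W_t\|^2\le dL$. Hence the argument in line 12 changes by at most $\Delta_H$.

If $\delta=0$, the density of $\chi Z$ at $x$ is proportional to
$$\int_0^\infty a^{-1/2}e^{-\|x\|^2/(2a)-a/2}\,da=\sqrt{2\pi}\,e^{-\|x\|}.$$
The log-likelihood ratio of the outputs is therefore at most $(2h+2)\varepsilon/L\le\varepsilon$.

If $\delta>0$, the log-likelihood ratio has the form $\sum_i(\langle x_i,Z_i\rangle+\|x_i\|^2/2)$. The $Z_i$ are fresh standard Gaussians and the $x_i$ are predictable, with $\sum_i\|x_i\|^2\le\kappa^2:=(2h+2)\varepsilon^2/L^2$. By the exponential martingale bound, with probability at least $1-\delta$ the ratio is at most
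$$\kappa^2/2+\kappa\sqrt{2\log(1/\delta)}\le\varepsilon .$$
This implies $(\varepsilon,\delta)$-privacy. ∎

## D Proof of Lemma 7

We use two standard facts about a mean-zero variable $X$ (Vershynin, 2018, Propositions 2.5.2 and 2.7.1). If its subgaussian norm is at most $a$, then $\mathbb E[e^{yX}]\le e^{cy^2a^2}$ for all $y$. If its subexponential norm is at most $a$, the same bound holds for $|y|\le1/(ca)$.

Multiplication by a variable in $[0,1]$ does not increase either norm, and centring increases them by at most a constant factor. Each sum below is stopped at the end of its block, phase or epoch.

(a) Each requirement fails with probability at most $2^{d/2}e^{-dL/4}\le e^{-L/8}$.

(b) The differences $c_t-\operatorname{tr}\Gamma_t$ have conditional subexponential norm at most $c\eta\sqrt d$. The counter's Gaussian noise has variance at most $h$. Except with probability $4e^{-L}$,
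$$|\hat C_t-C_t|\le c\eta\sqrt d\,(\sqrt{nL}+L)+L\le\rho/2 .$$
For $x\in[0,1]$ we have $\mathbb E[e^{-(1-\beta_t)x}]\le e^{-x/4}$. Apply this with $x=\operatorname{tr}\Gamma_t$, which is known before $\beta_t$. By Markov's inequality, the second requirement fails with probability at most $e^{-L}$.

(c) All the directions involved are determined when the block starts. For such a unit vector $x$, the variable $\langle x,\zeta_t\rangle$ is a sum of at most $h$ Gaussians with variance at most $\sigma^2$. The sum $\sum_{i<t}\langle x,g_i-\gamma_i\rangle$ has at most $N\le\sigma^2/\eta^2$ increments, each with conditional subgaussian norm at most $c\eta$. Each requirement, including those on a single $\xi_j$, thus fails with probability at most $2e^{-L}$.

(d) Condition on everything revealed before line 12, and fix a unit vector $x$. By Lemma 10(e), $x^\top E_kx$ is a sum of at most $n_k$ independent mean-zero variables with subexponential norm at most $c\lambda\eta$, plus a Gaussian with variance at most $\nu^2$. Hence
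$$\mathbb E\big[e^{y\,x^\top E_kx}\big]\le e^{cy^2V_k}\qquad\text{for }|y|\le\frac1{c\lambda\eta}.\tag{8}$$
Note that $1/(\lambda\eta)\ge\rho dL^8$.

Taking $y=\pm\sqrt{dL/V_k}$ shows that $|x^\top E_kx|\le c\sqrt{dLV_k}$ except with probability $2e^{-dL}$. A union bound over a $1/4$-net with $9^{d+1}$ points gives the requirement on $\|E_k\|$.

Inequality (8) also applies to $\omega_k(x)$, because $P_k^{1/2}x/\|x\|_{P_k}$ is already determined. Taking $y=\pm dL^{2.5}$ and using (1),
$$\mathbb P\Big(\Big|\sum_{i\le k}\omega_i(x)\Big|>\frac1L\Big)\le2e^{-dL^{1.5}+cdL}\le2e^{-dL}.$$

Both nets have at most $e^{dL/2}$ points. Apart from the nets, the number of requirements is polynomial in $n$ and $d$. A union bound finishes the proof. ∎

## E Proof of Lemma 8

(a) If round $t$ is not the first of its phase, then $\hat C_{t-1}<\rho$. Hence $C_t\le3\rho/2+1$ in every round. Adding $nde^{-L}$ leaves this below $2\rho$.

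(b) Consider the first $m$ updates of an epoch. By (1), $\sum_k\omega_k(x)^2\le\sum_k\|E_k\|^2\le2/L^2$. For $x\in\mathcal C$, every sum of consecutive $\omega_k(x)$ has magnitude at most $2/L$. Every product of consecutive factors $1+\omega_k(x)$ therefore lies in $[3/4,5/4]$. Now unroll the recursion
$$\|x\|_{P_{k+1}}^2=(1+\omega_k(x))\|x\|_{P_k}^2+x^\top P_k^{1/2}S_kP_k^{1/2}x .$$
Its last term is nonnegative, so
$$|x^\top(P_{k+1}-\bar P_{k+1})x|\le\tfrac14\|x\|^2_{\bar P_{k+1}}\qquad\text{for all }x\in\mathcal C.\tag{9}$$

We prove the matrix bounds by induction on $k$. They hold for $k=1$, so suppose they hold up to $k$. By the last Hessian formula in Lemma 4(a) and Lemma 3, a round in phase $i\le k$ has $\|\Sigma^{-1/2}\Gamma_t\Sigma^{-1/2}\|\le4\|P_i\|^{1/2}$. It also has $\|[\,I\ \ {-\mu_t}\,]\|^2=\|\tilde\mu_t\|^2\le2r^2/\rho^2=200$.

Its contribution to $\bar P_{k+1}$ thus has norm at most $800\lambda\|P_i\|^{1/2}\le\|\bar P_{k+1}\|^{1/2}$. It follows that $\|\bar P_{k+1}\|\le\rho^2+n\|\bar P_{k+1}\|^{1/2}$, and so $\|\bar P_{k+1}\|\le(\rho+n)^2\le4n^2\rho^2$.

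Since $\mathcal C$ is a $1/4$-net, (9) gives $\|P_{k+1}-\bar P_{k+1}\|\le\frac12\|\bar P_{k+1}\|$. For any unit vector $x$, passing to the nearest point of $\mathcal C$ then gives
$$|x^\top(P_{k+1}-\bar P_{k+1})x|\le\tfrac14\|x\|^2_{\bar P_{k+1}}+\frac32\cdot\frac{\|\bar P_{k+1}\|}{24n^2}\le\tfrac12\|x\|^2_{\bar P_{k+1}} .$$
This completes the induction. In particular $P_{k+1}\ge\rho^2I/2$, so line 14 starts a phase.

At an update, $\hat C_t\ge\rho$ and so $C_t\ge\rho/2$. Definition 6(b) and Lemma 10(e) give $\operatorname{tr}S_k\ge\lambda(\rho/8-L)\ge1/(10L)$. Using $\bar P_k\le2P_k$, and $\det(I+A)\ge1+\operatorname{tr}A$ for $A\ge0$,
$$\log\det\bar P_{k+1}-\log\det\bar P_k\ge\log\big(1+\tfrac12\operatorname{tr}S_k\big)\ge\frac1{21L}.$$
The total increase is at most $(d+1)\log(4n^2)<m/(21L)$. Hence there are fewer than $m$ updates.

(c) We have $\|g_t\|\le6/\rho+2\eta\sqrt{dL}$, $\|\zeta_t\|\le\sqrt d\,\sigma L$ and $\|\xi\|\le\sigma\sqrt{dL}$. All three are at most $1/3$.

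In the first round of an epoch, $\|\tilde\mu_t\|_P=\rho$. Otherwise $\|\tilde\mu_{t-1}\|_P\le r$ for the matrix of round $t-1$. Before any update of $P$, the mean then moves by at most 1 in the norm $\|\cdot\|_{\Sigma^{-1}}$.

At an update, $\|S_k\|\le512\lambda\rho=512/L$ and $\|E_k\|\le2/L$. Hence $P_k/2\le P_{k+1}\le2P_k$, and Lemma 10(c) applies. In every case $\|\tilde\mu_t\|_P\le\sqrt2(r+1)\le2r-1$. ∎

## F Technical lemma

**Lemma 10.** *Let $P\ge\rho^2I/2$ and $y=y(\theta,P)$.*

*(a) For all $x$, $y(\theta+\Sigma^{-1/2}x,P)=y-\Sigma^{1/2}x$ and*
$$U(\theta+\Sigma^{-1/2}x,P)-U(\theta,P)=\langle x,\Sigma^{-1/2}(y-u)\rangle-\tfrac12\|x\|^2 .$$

*(b) $U(\theta,P)=\tilde y^\top P\tilde u-\frac12\|\tilde y\|_P^2$.*

*(c) If $P/2\le P'\le2P$ and $y'=y(\theta,P')$, then $\|\tilde y'\|_{P'}^2\le2\|\tilde y\|_P^2$.*

*(d) Let $P'=P+P^{1/2}(S+E)P^{1/2}$, where $S\ge0$ and $E$ is symmetric with $\|E\|\le1/2$. With $k=P^{1/2}\tilde y$,*
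$$U(\theta,P')-U(\theta,P)\ge\tfrac12k^\top Ek-\|E\|^2\|k\|^2 .$$

*(e) If $\|\tilde\mu\|_P\le r$, then $R=\Sigma^{-1/2}[\,I\ \ {-\mu}\,]P^{-1/2}$ satisfies $I\le RR^\top\le256I$.*

*Proof.* The objective defining $U$ equals $U(\theta,P)+\frac12\|x-y\|_{\Sigma^{-1}}^2$, which gives (a). Optimality of $y$ gives $\langle\theta,y-u\rangle=\tilde y^\top P(\tilde u-\tilde y)$, and (b) follows.

For (c), note that $y=y(0,P)-\Sigma\theta$. Hence $\|\tilde y\|_P^2=\min_x\|\tilde x\|_P^2+\|\theta\|_\Sigma^2$. Each of the two terms at most doubles when $P$ is replaced by $P'$.

For (d), drop $S$ and write $z=P^{1/2}(\tilde x-\tilde y)$. The new objective exceeds $U(\theta,P)$ by at least
$$\tfrac12\|z\|^2+\tfrac12(k+z)^\top E(k+z)\ge\tfrac12k^\top Ek+\tfrac14\|z\|^2-\|E\|\|k\|\|z\| .$$
Minimising over $\|z\|$ gives the claim.

For (e), let $z\in\mathbb R^{d+1}$ have last coordinate $a$. Then $|a|\le\sqrt2\|z\|_P/\rho$, and
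$$\|RP^{1/2}z\|=\|z-a\tilde\mu\|_P\le(1+10\sqrt2)\|z\|_P\le16\|z\|_P .$$
Taking $a=0$ shows that $R$ maps a $d$-dimensional subspace isometrically onto $\mathbb R^d$. Hence $RR^\top\ge I$. ∎
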